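# Limits of Lower Bound Optimization for Model-based Reinforcement Learning with Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning (RL) is often justified by a lower bound on the real value: the value in the learned model minus an average loss on observed trajectories. This paper determines how far from the data-collecting policy such a bound can remain accurate, over all choices of the loss. If the model is random at no more than one step, state-action coverage gives a loss of polynomial size. If the model flips two coins per episode, every loss that reaches root-KL distance $\delta$ over horizon $H$ can require $\exp(H\delta^2-O(\delta\sqrt H))$ trajectories. This happens on a well-covered tabular problem where $O(\log H)$ trajectories suffice to certify the value by other means. Clipped importance sampling, which uses no model, matches the exponent. We further show that it is exactly optimal on every goal-reaching problem once irrelevant noise is appended to the state. Finally, losses that compare $k$ trajectories form a strict hierarchy, with an exponential gap between $k$ and $k+1$.

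## 1 Introduction

Planning in a learned dynamical model has greatly reduced the data needed for continuous control (Chua et al., 2018; Janner et al., 2019). A model combines transitions from different trajectories, so it can evaluate a policy whose own trajectories were never observed.

Luo et al. (2019) built a theory of such methods on inequalities of the form
$$V^{\pi,M^\star}\ \ge\ V^{\pi,\widehat M}-\mathbb E_{\tau\sim\pi_{\rm ref},M^\star}\big[f(\widehat M,\pi,\tau)\big].\tag{1.1}$$
Here $M^\star$ is the true dynamics, and the last term, the *discrepancy bound*, must vanish when $\widehat M=M^\star$. Maximizing the right-hand side jointly over the model and the policy then gives monotone improvement, with no confidence sets. Their Remark 4.5 suggests that this permits larger policy updates than model-free methods do.

Their estimable bounds assume deterministic dynamics. Can a better $f$ handle stochastic dynamics? How far from $\pi_{\rm ref}$ can it reach? What is the best $f$?

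Previous work leaves these questions open. A 2021 update to that paper uses a linear bandit to argue that its conditions conflict unless the data identify $M^\star$. Dong et al. (2021) doubt that any parameterized family meets them. Neither addresses the cost of (1.1) when the data cover the new policy. In that case the value can be estimated at a cost polynomial in the horizon (Kallus & Uehara, 2020), so one might expect a good $f$ to exist.

Our main contribution is to show that it need not. **Two coin flips in the model can remove the entire advantage of (1.1) over importance sampling, even with constant coverage** (Theorem 3.2). The result applies to every $f$, including unbounded functions that depend on the model class and the sample size.

In Section 4 we locate the boundary of this phenomenon. Section 4.1 shows that one random step is harmless. Section 4.2 computes the optimal discrepancy bound exactly, instance by instance. Section 4.3 lets $f$ depend on several trajectories. Two suffice for tabular problems, whereas a general class $\mathcal M$ can require order $\log|\mathcal M|$.

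These results concern objectives that are themselves lower bounds on the value. Section 6 discusses the objectives that they leave available.

## 2 Notations and Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite. A trajectory is $\tau=(S_0,A_0,\dots,S_H)$, and the law of $S_0$ is known. A model $M$ specifies a transition kernel $M_t$ at each step $0\le t<H$. The known reward $R(\tau)=\sum_{t<H}R_t(S_t,A_t)+R_H(S_H)$ has nonnegative terms and is at most $1$. Its mean under $\pi$ and $M$ is $V^{\pi,M}$.

Our hard instances have only terminal rewards. They become discounted problems if we put time in the state, stop the process after step $H$, and take $\gamma=1-1/H$. This multiplies all values by $\gamma^H\ge1/4$.

We fix a target policy $\pi$ and a reference policy $\pi_{\rm ref}$. The symbols $\mathbb P_M$ and $\mathbb E_M$ refer to independent trajectories of $\pi_{\rm ref}$ in $M$. The importance weight is $W=\prod_t\pi(A_t|S_t)/\pi_{\rm ref}(A_t|S_t)$.

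Let $\rho_t^{\pi,M}$ be the law of $(S_t,A_t)$. A class $\mathcal M$ has *coverage* $C$ if $\rho_t^{\pi,M}\le C\rho_t^{\pi_{\rm ref},M}$ for all $t$ and all $M\in\mathcal M$. We write $w_t^M\in[0,C]$ for the ratio of these two laws at $(S_t,A_t)$, with $0/0=0$.

Let $\widehat V_t$ be the value function of $\pi$ in $\widehat M$, and put
$$g_t(\tau)=\mathbb E_{s'\sim\widehat M_t(\cdot|S_t,A_t)}\widehat V_{t+1}(s')-\widehat V_{t+1}(S_{t+1}).$$
Under $\pi$ and $M$, the variable $g_t$ has the same mean as $\widehat V_t(S_t)-R_t(S_t,A_t)-\widehat V_{t+1}(S_{t+1})$. Summing over $t$ gives the telescoping lemma of Luo et al. Under coverage it reads
$$V^{\pi,\widehat M}-V^{\pi,M}=\mathbb E_M\sum_t w_t^Mg_t.\tag{2.1}$$

## 3 Limits of the Algorithmic Framework

We first state the requirements of Luo et al., with two relaxations. The variable $M$ plays the role of the true dynamics.

**Definition 3.1.** Fix $\widehat M\in\mathcal M$. A real function $f$ of $k$ trajectories is a *discrepancy bound of order $k$ and slack $\eta$* if
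$$V^{\pi,M}\ge V^{\pi,\widehat M}-D(M)\quad\text{for all }M\in\mathcal M,\tag{R1}$$
$$D(\widehat M)\le\eta,\tag{R2}$$
where
$$D(M)=\mathbb E_M f(\tau_1,\dots,\tau_k).\tag{R3}$$
Its *size* is $\max f-\min f$.

The original framework has $k=1$ and $\eta=0$. Its sample complexity bound (Luo et al., Theorem G.2) grows with the size. We let $f$ depend arbitrarily on $\mathcal M,\widehat M,\pi,\pi_{\rm ref}$, and we require neither smoothness nor $D\ge0$.

A large function might still have a well-behaved empirical mean, so we also define a purely empirical requirement. Let $\widehat D$ be the average of $f$ over $n$ independent $k$-tuples. We say that $f$ *certifies with $n$ samples* if each inequality in (R1) and (R2), with $\widehat D$ in place of $D$, holds with probability at least $1-1/(4|\mathcal M|)$ under the corresponding model. This is the confidence that a union bound over the class calls for. Such an $f$ may depend on $n$ and need not satisfy Definition 3.1.

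Throughout, $H\ge2$, $0<\delta\le1/2$, and
$$\Lambda=H\delta^2,\qquad \Gamma=\exp(\Lambda-4\sqrt\Lambda).$$

**Theorem 3.2.** *There is a problem with two actions, $O(H)$ states, and a class of $O(\sqrt H)$ models with coverage $12$, in which $KL(\pi(\cdot|s),\pi_{\rm ref}(\cdot|s))^{1/2}=\delta$ at every state. One model $\widehat M$ flips two fair coins per episode, and the others are deterministic. At slack $1/10$ the following hold.*

*(a) Every bound of order one has size at least $\Gamma/40$. No function of one trajectory certifies with fewer than $\Gamma/2$ samples.*

*(b) Clipped importance sampling gives a bound of order one and size at most $B=\exp(\Lambda+5\sqrt\Lambda)$. After adding a constant, it certifies with $O(B\log H)$ samples.*

*(c) A statistic that is not an average meets the same empirical requirement with $O(\log H)$ trajectories.*

The distance $\delta$ is the one Luo et al. use for their trust region. By (a), no choice of loss can guarantee, from $n$ trajectories, a radius beyond
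$$\delta=\frac{4+\sqrt{\log 2n}}{\sqrt H}.$$
Maximizing over the model does not avoid the size bound, because the objective of any other candidate can also be written as $V^{\pi,\widehat M}-f$.

**The construction.** The agent walks over a fixed unknown terrain and touches it twice, at the start and at the end. The model $\widehat M$ treats the two contacts as independent noise. A single trajectory of a drifting policy almost never touches the same place twice, so it cannot tell terrain from noise.

The actions are $\pm1$. The policy $\pi$ is uniform, and $\pi_{\rm ref}(a)=e^{\lambda a}/(2\cosh\lambda)$, where $\lambda>0$ solves $\log\cosh\lambda=\delta^2$. Their KL divergence is $\delta^2$. Since $1+\lambda^2/2\le e^{\delta^2}\le1+2\delta^2$, we have $\lambda\le2\delta$.

Let $m=\lceil2\sqrt H\rceil$ and let $J\ge1+H/m$ be an integer. A state is a triple $(u,x,y)$ whose coordinates are initially independent.

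- The tag $u$ is uniform on a finite set and never changes. It is needed only in Section 4.3.
- The position $x\in\mathbb Z_{mJ}$ starts uniformly and moves by $x_{t+1}=x_t+A_t$. The cycle is divided into $J$ consecutive cells of length $m$, and $c(x)$ denotes the cell of $x$.
- The register $y$ lies in $Y=\mathbb F_2^r$. Fix a nontrivial character $\chi:Y\to\{\pm1\}$. The initial law of $y$ is $(1+\chi(y)/2)/|Y|$.

The register changes only in the first and last transitions, by $y_1=y_0+\xi$ and $y_H=y_{H-1}+\xi'$. The reward is $(1-\chi(y_H))/2$.

In $\widehat M$, the increments $\xi,\xi'$ are independent and uniform. Let $\Theta$ be an additive group of functions from tag–cell pairs to $Y$. For $\theta\in\Theta$, the deterministic model $M_\theta$ sets
$$\xi=\theta(u,c(x_0)),\qquad \xi'=\theta(u,c(x_H)).$$
The class is $\mathcal M=\{\widehat M\}\cup\{M_\theta:\theta\in\Theta\}$. We write $\operatorname{avg}_\theta$ for the uniform average over $\Theta$.

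**Lemma 3.3.** *This class has coverage $12$. Moreover,*
$$V^{\pi,\widehat M}=\tfrac12,\qquad \operatorname{avg}_\theta V^{\pi,M_\theta}\le\tfrac38,\qquad \mathbb P_M\big(c(x_0)=c(x_H)\big)\le1/\Gamma\quad\text{for all }M\in\mathcal M.$$

*Proof.* Under either policy and any model, $(u,x_t)$ is uniform, and $(u,x_t,y_t-y_0)$ is independent of $y_0$. The density of $S_t$ relative to the uniform law therefore lies in $[1/2,3/2]$. The ratio of action probabilities is at most $e^{\delta^2+\lambda}<4$. This gives coverage $3\cdot4$.

Since $\chi(y_0)$ has mean $1/2$, the value of $\pi$ in any model is $\frac12-\frac14\mathbb E\chi(\xi+\xi')$, with the expectation taken under $\pi$. In $\widehat M$ this equals $1/2$. For a fixed tag and fixed positions, the map $\theta\mapsto\chi(\xi+\xi')$ is a character of $\Theta$. Its average is thus $0$ or $1$, and it is $1$ when the two cells coincide.

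Let $X=\sum_tA_t$. Given $X$, the cells differ with probability at most $|X|/m$. Under $\pi$ this has mean at most $\sqrt H/m\le1/2$, which proves the bound $3/8$.

Finally, since $mJ\ge H+m$, equal cells imply $|X|\le m-1\le2\sqrt H$. On this event, the likelihood ratio of $\pi_{\rm ref}$ to $\pi$ is $e^{\lambda X-\Lambda}\le1/\Gamma$. ∎

Call the initial states and actions of $k$ reference trajectories their *skeleton* $\omega$. Its law is the same in all models. The trajectories are determined by $\omega$ and the vector $z\in Y^{2k}$ of increments, so we may write $f(\omega,z)$. Let $z(\omega,\theta)$ be the increments produced by $M_\theta$.

**Lemma 3.4.** *Suppose that $\theta\mapsto z(\omega,\theta)$ maps $\Theta$ onto $Y^{2k}$ for all $\omega$ outside a set $F$ of probability at most $\varepsilon$. At slack $1/10$, every bound of order $k$ has size at least $1/(40\varepsilon)$. Every function of $k$ trajectories needs more than $1/(2\varepsilon)$ samples to certify.*

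*Proof.* Let $Z$ be uniform on $Y^{2k}$ and independent of $\omega$. A surjective homomorphism takes every value equally often. Hence, whenever $\omega\notin F$,
$$\operatorname{avg}_\theta f\big(\omega,z(\omega,\theta)\big)=\operatorname{avg}_\theta f\big(\omega,Z+z(\omega,\theta)\big).\tag{3.1}$$
Unconditionally, the term indexed by $\theta$ on the left is distributed as $f$ under $M_\theta$. Every term on the right is distributed as $f$ under $\widehat M$.

Suppose $f$ is a bound of size $B$. On $F$, the two sides of (3.1) differ by at most $B$. Taking expectations and using (R1), (R2) and Lemma 3.3 gives
$$\tfrac18\le\operatorname{avg}_\theta D(M_\theta)\le D(\widehat M)+B\varepsilon\le\tfrac1{10}+B\varepsilon.$$
This proves the first claim.

Now suppose $f$ certifies with $n\le1/(2\varepsilon)$ samples. Draw $n$ independent copies of $(\omega,Z)$ and form the empirical average of each of the $2|\Theta|$ terms in (3.1). The probability that some left average violates (R1), or some right average violates (R2), is at most $2|\Theta|/(4|\mathcal M|)<1/2$. The probability that some skeleton lies in $F$ is at most $1/2$. With positive probability neither happens, and then (3.1) gives $1/8\le1/10$, a contradiction. ∎

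*Proof of Theorem 3.2.* Use a single tag and $Y=\mathbb F_2$. Let $J=2^d$ be the least power of two with $J\ge1+H/m$. Identify the cells with $\mathbb F_2^d$, and let $\Theta$ consist of all affine functions. There are $2mJ=O(H)$ states and $2J+1=O(\sqrt H)$ models.

(a) An affine function can take any two values at two distinct cells. By Lemma 3.3, we may apply Lemma 3.4 with $k=1$ and $\varepsilon=1/\Gamma$.

(b) Let $f=V^{\pi,\widehat M}-\min(WR,B)$. Since $\mathbb E_M[WR]=V^{\pi,M}$, it satisfies (R1). Its slack is at most the probability under $\pi$ that $W>B$. We have $\log W=\Lambda-\lambda X$ and $\lambda^2H\le4\Lambda$, so Hoeffding's inequality bounds this probability by $e^{-25/8}<0.05$.

The variable $\min(WR,B)$ lies in $[0,B]$ and has variance at most $B$. By Bernstein's inequality, $O(B\log|\mathcal M|)$ samples estimate its mean within $0.02$ at the required confidence. Thus $f+0.02$ certifies.

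(c) Given $n$ trajectories, put $\widehat D=1/2$ if some $\theta$ explains all their increments, and $\widehat D=0$ otherwise. Then (R1) always holds. Under $\widehat M$, we have $\widehat D\neq0$ with probability at most $|\Theta|4^{-n}$. This is at most $1/(4|\mathcal M|)$ once $n\ge1+\log_2|\mathcal M|$. ∎

## 4 Optimal Discrepancy Bounds Design

In this section we ask what the best discrepancy bound can achieve. We treat bounds of order one first, and then higher orders. The proofs are deferred to Appendix A.

### 4.1 Deterministic steps

For a set $T$ of steps, let $\mathcal M_T$ be the class of all models that agree with $\widehat M$ outside $T$. A single observation can refute a deterministic prediction. As a result, the deterministic steps of $\widehat M$ may be treated as if they were known.

**Proposition 4.1.** *Suppose $\widehat M$ is deterministic outside $T$ and belongs to a class $\mathcal M$ with coverage $C$. A bound of order one and size $B$ for $\mathcal M_T$ yields one for $\mathcal M$ with the same slack and size at most $2B+CH$. In particular, if $|T|\le1$, then $\mathcal M$ has a bound of order one, slack $0$ and size at most $C(H+4)$.*

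So (R1)–(R3) are compatible under coverage, even if the dynamics are unidentified away from the data. With at most one random step, coverage can replace the trust region altogether, which supports the intuition of Luo et al. The two random steps in Theorem 3.2 are therefore the fewest possible.

### 4.2 The exact trade-off between size and slack

We next show that the role of importance sampling is not special to our construction.

Take any model $M^0$ and any goal-reaching reward, meaning that $R=R_H(S_H)$ and $R_H(\bot)=0$ for some state $\bot$. Assume $\pi_{\rm ref}$ gives every action positive probability. Fix steps $T=\{t_1<\dots<t_\ell=H-1\}$.

Let $K_j^\pi$ be the kernel from $S_{t_{j-1}+1}$ to $(S_{t_j},A_{t_j})$ under $\pi$ and $M^0$. For $j=1$, it is the unconditional law of $(S_{t_1},A_{t_1})$. These kernels involve only transitions outside $T$. Evaluating them along $\tau$, define
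$$W_T=\prod_{j=1}^{\ell}K_j^\pi/K_j^{\pi_{\rm ref}}.$$
If $T$ contains every step, then $W_T=W$.

Form $\widehat M$ from $M^0$ by appending a coordinate in $\mathbb Z_q$ to the state, where $q$ is at least the number of original trajectories. This coordinate starts at $0$, is redrawn uniformly at the steps in $T$, and otherwise stays fixed. The reward and the policies ignore it, and in $\widehat M$ it has no effect on the other coordinates.

**Theorem 4.2.** *For every $B\ge0$, the least slack of a bound for $\mathcal M_T$ of order one and size at most $B$ is exactly*
$$\mathbb E_{\widehat M}\big[(W_TR-B)_+\big].$$
*It is attained by $f=V^{\pi,\widehat M}-\min(W_TR,B)$.*

When every step is noisy, the optimal right-hand side of (1.1) is the mean of $\min(WR,B)$. The learned model cancels out. For $|T|=1$, the weight is a marginal ratio, which coverage controls. For $|T|\ge2$, it contains conditional ratios, which coverage does not control. This explains the threshold between Proposition 4.1 and Theorem 3.2.

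### 4.3 Bounds from several trajectories

Noise differs from unknown terrain in that it changes between visits. A loss that compares trajectories can detect this.

**Proposition 4.3.** *Let $\mathcal M$ have coverage $C$, and let $\widehat M$ be deterministic outside $T$.*

*(a) For every $\eta>0$, there is a bound of order two, slack $\eta$ and size at most $C^2H^2|\mathcal S||\mathcal A|/(2\eta)$.*

*(b) If $\mathcal M$ is finite, then for every $k$ there is a bound of order $k$, slack $C\sqrt{|T|\log|\mathcal M|/(2k)}$ and size at most $2CH$.*

Both bounds use familiar devices: double sampling (Baird, 1995) and maximization over candidate weights (Jiang & Huang, 2020; Voloshin et al., 2021). The first depends on the number of states. The second compares $\widehat M$ with every competing model, which amounts to explicit uncertainty quantification. One might hope that some fixed order works for large state spaces too. The next theorem rules this out.

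**Theorem 4.4.** *For the policies of Theorem 3.2, the following classes exist. Each has coverage $12$, and its model $\widehat M$ is random at only two steps.*

*(a) For every $k\ge1$, there is a class in which every bound of order $k$ and slack $1/10$ has size at least $\Gamma/(80k)$, while some bound of order $k+1$ has slack $0$ and size $1$.*

*(b) For every $d\ge4$, there is a class of $2^d+1$ models in which every bound of order $k\le d/4$ and slack $1/10$ has size at least $\frac1{80}\min\{\Gamma/k,\,2^{d/2}\}$.*

Take $\delta$ constant and $d$ proportional to $H$. Part (b) and Proposition 4.3(b) then show that, with constant coverage and two random steps, the worst-case order needed for polynomial size is $\Theta(\log|\mathcal M|)$.

## 5 Additional Related Work

The closest earlier result is due to Jiang (2024). He shows that one particular loss, multi-step reward prediction, can need exponentially many trajectories despite state-action coverage. He also observes that an unknown entropy term obstructs losses for stochastic latent models. Theorem 3.2 applies to every loss of the form (1.1), with fully observed states and with coverage in every candidate model.

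In off-policy evaluation, Jiang & Li (2016) prove a variance lower bound for unbiased estimators on tree MDPs. Y. Liu et al. (2020) study the horizon dependence of conditional importance sampling. Our bounds allow a constant one-sided bias. Exponential lower bounds for arbitrary procedures are known under value function realizability (Jia et al., 2024) and history-dependent logging (Jajoo, 2026; Wang, 2026). Those problems are statistically hard, whereas ours is easy by Theorem 3.2(c).

Clipped weights were used for lower confidence bounds by Bottou et al. (2013) and Thomas et al. (2015). The weight $W_T$ is a conditional importance weight in the sense of Rowland et al. (2020). Chatterjee & Diaconis (2018) identified the exponential of the KL divergence as the sample size of importance sampling. What is new here is the optimality of these estimators among all discrepancy bounds of order one.

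Our proofs use Le Cam's (1973) comparison of a distribution with a mixture. The mixtures rely on the one-time pad, random parities, and polynomial secret sharing (Shamir, 1979). The idea that paired observations separate noise from ignorance also appears in Johnson et al. (2024).

## 6 Conclusions

Under coverage, lower bounds of the form (1.1) have polynomial size when the model has at most one random step. With two random steps, their worst-case cost has the same exponent as importance sampling. No fixed number of trajectories per term repairs this for general model classes.

Two other kinds of objective remain available. A likelihood penalty, as in Z. Liu et al. (2023), bounds the value only up to an unknown additive constant, which does not affect the maximizer. Such a method can improve a policy without certifying its value. A fitted discriminator, as in Eysenbach et al. (2022), makes the objective nonlinear in the data and so falls outside (R3).

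Theorem 4.2 uses a goal-reaching reward and a large noise alphabet. Finding the exact trade-off for running rewards, or for a fixed small state space, remains open.

## A Missing Proofs in Section 4

### A.1 Proof of Proposition 4.1

Let $f$ be the bound for $\mathcal M_T$. Let $N(\tau)$ count the steps outside $T$ at which the next state differs from the prediction of $\widehat M$. Define
$$f'=f+B\,\mathbf 1\{N\ge1\}+CN.$$
Its size is at most $2B+CH$. Since $N=0$ under $\widehat M$, the slack is unchanged.

Given $M\in\mathcal M$, let $M'\in\mathcal M_T$ agree with $M$ on $T$. Under either policy, we can couple the trajectories of $M$ and $M'$ so that they coincide whenever the former has $N=0$. Under $\pi$, coverage bounds the mean of $N$ in $M$ by $C\,\mathbb E_MN$. Therefore
$$V^{\pi,M'}-V^{\pi,M}\le C\,\mathbb E_MN,\qquad \mathbb E_{M'}f\le\mathbb E_Mf+B\,\mathbb P_M(N\ge1).$$
Combining these with $V^{\pi,\widehat M}-V^{\pi,M'}\le\mathbb E_{M'}f$ proves (R1) for $f'$.

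If $T=\emptyset$, start from $f=0$. If $T=\{t\}$, start from $f=w_t^{\widehat M}g_t$, which has size at most $2C$. For every $M'\in\mathcal M_T$, the laws of $(S_t,A_t)$ are those in $\widehat M$, and all other $g_j$ vanish. Telescoping then gives $\mathbb E_{M'}f=V^{\pi,\widehat M}-V^{\pi,M'}$, so $f$ is a bound with slack $0$. ∎

### A.2 Proof of Theorem 4.2

For $M\in\mathcal M_T$, the joint law of the transitions observed at the steps in $T$ is a product of the kernels $K_j$ and the kernels $M_{t_j}$. Only the former depend on the policy. The reward is determined by these transitions, so $V^{\pi,M}=\mathbb E_M[W_TR]$. The proposed $f$ thus satisfies (R1), with the stated size and slack.

For the converse, let $h_j$ be the record of the original coordinates $(S_{t_i},A_{t_i},S_{t_i+1})$ for $i\le j$, with $h_0$ empty. Choose injections $\phi_j$ from these records into $\mathbb Z_q$. The event $E=\{W_TR>B\}$ is determined by $h_\ell$.

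For $\theta\in\mathbb Z_q^{\ell-1}$, define $M_\theta\in\mathcal M_T$ by the following transition at step $t_j$.

1. If $j>1$, recover $h_{j-1}=\phi_{j-1}^{-1}(z-\theta_{j-1})$ from the current value $z$ of the extra coordinate. Transitions from states that do not decode consistently are arbitrary, since such states are never reached.
2. Draw the next original state from $M^0$ and form $h_j$.
3. If $j<\ell$, set the extra coordinate to $\phi_j(h_j)+\theta_j$.
4. If $j=\ell$, draw the extra coordinate uniformly. If $E$ holds, replace the terminal state by $\bot$.

This is a Markov model. Its original coordinates evolve as in $M^0$, apart from the final replacement. Hence, for every $\theta$,
$$V^{\pi,\widehat M}-V^{\pi,M_\theta}=\mathbb E_{\widehat M}[W_TR\,\mathbf 1_E].$$
When $\theta$ is uniform, the values written to the extra coordinate are independent, uniform, and independent of the original trajectory. The mixture of the laws $\mathbb P_{M_\theta}$ can therefore be coupled with $\mathbb P_{\widehat M}$ so that the trajectories agree outside $E$. Any bound of size at most $B$ and slack $\eta$ then satisfies
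$$\mathbb E_{\widehat M}[W_TR\,\mathbf 1_E]\le\operatorname{avg}_\theta D(M_\theta)\le\eta+B\,\mathbb P_{\widehat M}(E).$$
Rearranging gives $\eta\ge\mathbb E_{\widehat M}(W_TR-B)_+$. ∎

### A.3 Proof of Proposition 4.3

(a) Let $L=H|\mathcal S||\mathcal A|$. Define $G(\tau)\in\mathbb R^L$ by $G_{t,s,a}=\mathbf 1\{S_t=s,A_t=a\}\,g_t$, and put
$$f(\tau,\tau')=\eta+\frac{C^2L}{4\eta}\langle G(\tau),G(\tau')\rangle.$$
The inner product lies in $[-H,H]$, which gives the size. With $v=\mathbb E_MG$, equation (2.1) yields
$$V^{\pi,\widehat M}-V^{\pi,M}\le C\|v\|_1\le C\sqrt L\,\|v\|_2\le\eta+\frac{C^2L}{4\eta}\|v\|_2^2=D(M).$$
For $M=\widehat M$ we have $v=0$, so the slack is $\eta$.

(b) Let $\psi_M=\sum_tw_t^Mg_t$ and
$$f=\max_{M\in\mathcal M}\frac1k\sum_{i=1}^k\psi_M(\tau_i).$$
Then $|f|\le CH$. Also $D(M)\ge\mathbb E_M\psi_M$, which is (R1) by (2.1).

Under $\widehat M$, the terms with $t\notin T$ vanish. Given the past and the current action, each remaining term has mean zero and lies in an interval of length $C$. By Hoeffding's lemma, each average is sub-Gaussian with variance proxy $\sigma^2=C^2|T|/(4k)$. The expected maximum is at most $\sigma\sqrt{2\log|\mathcal M|}$. ∎

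### A.4 Proof of Theorem 4.4

Both parts use the construction of Section 3, so Lemma 3.3 gives the coverage.

(a) Choose a power of two $q\ge\max\{1+H/m,\,2ke^\Lambda\}$. Use a single tag and $J=q$, and identify both $Y$ and the set of cells with $\mathbb F_q$. Let $\Theta$ consist of the polynomials of degree less than $2k$.

By interpolation, $z(\omega,\cdot)$ is onto whenever the $2k$ initial and final cells are distinct. Two cells from different trajectories are independent and uniform. The probability of some coincidence is therefore at most
$$\frac k\Gamma+\frac4q\binom k2\le\frac{2k}\Gamma.$$
Lemma 3.4 gives the lower bound.

For $k+1$ trajectories, let $I$ indicate that some $\theta\in\Theta$ explains all $2k+2$ increments. Under every $M_\theta$ we have $I=1$. Under $\widehat M$, a union bound gives $p:=\mathbb E_{\widehat M}I\le q^{2k}/q^{2k+2}\le1/2$.

The function $f=I-p$ has size $1$ and satisfies $D(\widehat M)=0$. It also satisfies $D(M_\theta)\ge1/2=V^{\pi,\widehat M}$, which implies (R1).

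(b) Take $Y=\mathbb F_2$ and any admissible $J$. Let the tag $u=(u_c)_c$ assign an independent uniform label in $\mathbb F_2^d$ to each cell. Let $\Theta$ consist of the $2^d$ functions $(u,c)\mapsto\langle b,u_c\rangle$ with $b\in\mathbb F_2^d$.

The map $z(\omega,\cdot)$ is onto whenever the $2k$ labels of the initial and final cells are linearly independent. Except with probability $k/\Gamma$, no trajectory ends in its initial cell. Conditionally on this, the labels are independent and uniform, so they are linearly dependent with probability at most $2^{2k-d}\le2^{-d/2}$. Lemma 3.4 with $\varepsilon=k/\Gamma+2^{-d/2}$ completes the proof. ∎
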